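# Distance Decay and the Complexity of the Location-Quality Medianoid Problem on Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

When all facilities have the same quality, the binary $(r|X_p)$-medianoid problem is polynomially solvable on trees. This paper asks whether this remains true when the entering firm also chooses qualities, a facility of quality $a$ at distance $d$ exerting attraction $a/f(d)$. A complete answer is given for a linear cost of quality and a fixed, increasing, piecewise smooth and efficiently computable function $f$ common to all customers. If $1/f$ is the maximum of finitely many exponentials, an $\varepsilon$-optimal solution is found with polynomially many operations under binary preferences, and in pseudo-polynomial time under partially binary preferences. For every other such $f$, both problems are strongly NP-hard on trees. The hard cases include $f(d)=1+d$ and all other non-constant concave functions in this class. For concave $f$, algorithms with the same guarantees are obtained on paths, cycles and trees with a bounded number of leaves.

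**Key Words:** Competitive location, medianoid, attractiveness, trees, computational complexity.

**AMS subject classification:** 90B85, 68Q17.

## 1 Introduction

In the $(r|X_p)$-medianoid problem of Hakimi (1983), a firm places $r$ facilities on a network where $p$ competing facilities already operate. The problem is NP-hard in general, but it is polynomial on trees (Megiddo, Zemel and Hakimi (1983), Tamir (1996); see Spoerhase (2010) for $r=1$). Tree algorithms of this kind rely on each facility serving a connected region (Gimadi (1983), Kolen and Tamir (1990)).

Facilities of different quality are usually compared through an attraction function

$$\frac{a}{f(d)},$$

where $a$ is the quality, or attractiveness level, and $d$ is the distance. Huff (1964) took $f$ to be a power, and Hodgson (1981) used an exponential. Peeters and Plastria (1998) obtained discretization results on networks for concave $f$.

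Suárez-Vega, Santos-Peñate and Dorta-González (2004) made both the locations and the levels decision variables on a network. They discretized the problem for concave $f$ and solved it by combining heuristics with branch and bound. A further branch and bound method appears in Suárez-Vega, Santos-Peñate and Dorta-González (2014). Plastria and Carrizosa (2004) treated a single facility in the plane. He, Cheng and Dong (2026) classified decay functions by the concavity of a planar objective, without quality decisions. The complexity of the location-quality problem on trees does not seem to have been studied.

This paper shows that it is decided by the form of $f$. Within a broad class of piecewise smooth functions common to all customers, and with linear cost, the tractable cases are exactly those where $1/f$ is a maximum of finitely many exponentials, unless P = NP (Theorem 7.1). Thus Hodgson's function is tractable, while the Huff-type functions $(1+d)^s$ and $1+d^s$ are hard. So are the non-constant concave functions of the class, which are the ones used for discretization.

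The reason is as follows. With exponential decay, moving a customer down a branch multiplies the attractions of all outside facilities by the same factor, so only the best of them matters. With other functions, customers at different depths can prefer different outside facilities, and an arbitrary graph can be encoded through a single node.

Section 2 describes the model, and Section 3 reduces it to a finite list of candidates. Section 4 gives the algorithms. Section 5 constructs the trees used in the hardness proofs of Sections 6 and 7. Section 8 contains some final remarks.

## 2 The model

Let $N(V,E)$ be a connected network with $n$ nodes, demands $w(v)\ge 0$, edge lengths $l(e)>0$ and shortest-path distance $d$. Write $w(V)$ and $l(E)$ for the total demand and total length. All levels lie in $[I,S]$, where $0<I<S$. The locations and levels of the $p$ existing facilities are given. The entering firm chooses $r$ points $y_j$ of $N$, not necessarily nodes or distinct, and levels $a_j$. It pays $F(a_j)$ for each facility.

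**Assumption 2.1.** The same function $f$ applies to every node. Both $f$ and $F$ are positive, continuous and non-decreasing.

Put $g=\log f$, and describe a facility by the pair $(y,q)$, where $q=\log a$ is its *log-level*. Its *utility* at $v$ is

$$U_v(y,q)=q-g(d(v,y)).$$

Let $\Gamma_v$ be the largest utility of an existing facility at $v$. The profit is

$$W=\sum_{v\in V}w(v)\,\psi\Big(\max_j U_v(y_j,q_j)-\Gamma_v\Big)-\sum_{j=1}^r F(a_j).$$

For *binary* preferences, $\psi(t)=1$ if $t>0$ and $\psi(t)=0$ otherwise, so ties go to the existing firm. For *partially binary* preferences, $\psi(t)=e^t/(1+e^t)$, so demand is divided between the best facilities of the two firms in proportion to their attractions. These are the rules of Suárez-Vega et al. (2004). A solution is *$\varepsilon$-optimal* if its profit is within $\varepsilon$ of the supremum of $W$.

**Definition 2.1.** The function $f$ is *regular* if:

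1. it is twice continuously differentiable on $(0,\infty)$, except at finitely many rational points;
2. it is strictly increasing up to the point, if any, from which it is constant;
3. on each bounded interval, it can be evaluated within $\xi$ in time polynomial in $1/\xi$ and in the size of the rational argument.

**Definition 2.2.** The function $f$ is *max-exponential* if, for some $K$, some $\mu_k$ and some $\lambda_k\geq0$,

$$1/f(d)=\max_{1\le k\le K}e^{-\mu_k-\lambda_k d}.$$

Equivalently, $g$ is concave and piecewise linear with finitely many pieces. A non-constant max-exponential function is strictly convex on some interval, so it is never concave.

The functions $f$ and $F$ are fixed. An *operation* is an arithmetic operation, a comparison, an evaluation of $g$, $F$, $\exp$ or $\log$, or a solution of equation (3.1) below.

A problem is called *strongly NP-hard* if finding an $\varepsilon$-optimal solution is NP-hard even when $1/\varepsilon$ and all numerators and denominators in the data are bounded by a polynomial in $n$. The reductions use only approximate values, so either the levels or their logarithms may be taken to be rational.

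## 3 Discretization

**Definition 3.1.** In the *list problem*, $M$ pairs $j=(y_j,q_j)$ are given, together with a non-decreasing function $R_v$ for each node. A non-empty set $J$ of at most $r$ pairs is sought which maximizes

$$\sum_{v\in V} R_v\Big(\max_{j\in J}U_v(j)\Big)-\sum_{j\in J}\bar F_j,\qquad \bar F_j=F(e^{q_j})-F(I)\ge0 .$$

The set $J$ can be completed to $r$ facilities of which the added ones have level $I$, and this does not reduce revenue. The constant $rF(I)$ is therefore omitted.

The next argument follows those for local centers (Kariv and Hakimi (1979)) and efficient points (Plastria and Carrizosa (2004)).

**Proposition 3.1.** *The binary problem reduces, with polynomially many operations, to a list problem with $M=O(n^3|E|)$.*

*Proof.* For an edge $[s,t]$ of length $l$ and nodes $v,u$, define on $[0,l]$

$$h_v(z)=\Gamma_v+g(d(v,s)+z),\qquad k_u(z)=\Gamma_u+g(d(u,t)+l-z).$$

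The candidate locations are the nodes and, for each edge and each pair $v,u$, the point given by the least solution, if any, of

$$h_v(z)=k_u(z).\tag{3.1}$$

At each candidate $y$, list the log-level $\log I$ and those numbers $\Gamma_v+g(d(v,y))$ which lie in $[\log I,\log S)$. Let $R_v$ equal $w(v)$ on $[\Gamma_v,\infty)$ and zero elsewhere.

Raising the levels of a solution of this list problem slightly turns its ties into captures. Since $F$ is continuous, its value is approached by feasible solutions.

Conversely, take a facility $(y,q)$ at position $z$ on $[s,t]$. Let $h$ be the maximum of the $h_v$ over its captured nodes with a shortest path to $y$ through $s$. Let $k$ be the maximum of the $k_u$ over its other captured nodes. Then $\max\{h(z),k(z)\}<q$.

As $h$ is non-decreasing and $k$ is non-increasing, $\max\{h,k\}$ is minimized either at an endpoint or at the least point $z^*>0$ where $h=k$. In the second case, choose $v$ attaining $h(z^*)$, and choose $u$ attaining $k$ along a sequence increasing to $z^*$. Then $z^*$ is the least solution of (3.1) for $v,u$. In either case, a listed pair of no greater cost captures the same nodes when ties are counted. □

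**Proposition 3.2.** *Let $F(a)=a$, and let $g$ be Lipschitz or $f$ be concave. Up to an error $\varepsilon$, the partially binary problem reduces to a list problem with $M$ polynomial in $n$, $r$, $1/\varepsilon$, $w(V)$, $l(E)$, $S$ and $1/I$.*

*Proof.* Take $R_v(t)=w(v)\psi(t-\Gamma_v)$. Suppose $g$ is $L$-Lipschitz. Rounding locations and log-levels to grids of mesh $\tau$ changes $W$ by at most $\tau((1+L)w(V)+rS)$.

If $f$ is concave, the profit is convex in each location along each edge (Suárez-Vega et al. (2004), Proposition 4.1). Nodes then suffice, and only the levels need to be rounded. □

## 4 Tractable cases

For a single exponential, the first result is essentially the dynamic programming of Tamir (1996).

**Proposition 4.1.** *If $f$ is max-exponential with $K$ terms, the list problem on a tree is solved with $O(nM^{2K}r^2)$ operations.*

*Proof.* Fix a solution $J$ and an order on the list. Let $j_k(v)$ be the first pair of $J$ maximizing $q_j-\lambda_kd(v,y_j)$, and put $B(v)=\{j_1(v),\dots,j_K(v)\}$. The best utility at $v$ is attained in $B(v)$.

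Suppose that $j_k(v)=j$ and that $u$ is a node on the path from $v$ to $y_j$. Passing from $v$ to $u$ raises the score of $j$ by $\lambda_kd(u,v)$, and every other score by at most this amount. Hence $j_k(u)=j$. It follows that the nodes $v$ with $j\in B(v)$, if there are any, form a subtree.

Root the tree and consider arbitrary labelings of its nodes by non-empty sets of at most $K$ pairs. Each node earns the revenue of the best pair in its label. A charge $\bar F_j$ is made at a node when $j$ belongs to its label but not to the label of its parent. All pairs in the root label are charged.

A labeling with at most $r$ charges gives a solution of at least its value. The labeling $B(\cdot)$ charges each pair at most once, so its value is at least that of $J$. It therefore suffices to find a best labeling with at most $r$ charges.

Let $P(v,B,k)$ be the best value in the subtree of $v$ when $v$ has label $B$ and at most $k$ charges are made strictly below $v$. Then

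$$P(v,B,k)=R_v\Big(\max_{j\in B}U_v(j)\Big)+\max\sum_{u\text{ child of }v}\Big(P(u,B_u,k_u)-\sum_{j\in B_u\setminus B}\bar F_j\Big),$$

where the maximum is subject to $\sum_u(k_u+|B_u\setminus B|)\le k$. Processing the children one at a time gives the bound. □

The same proof applies to any $f$ when the list contains only $K$ different levels. In that case $j_k(v)$ is the nearest facility of the $k$th level, if there is one.

For concave $g$, service regions may be disconnected, but they are nested. On a path this is the familiar structure of envelopes of curves which cross at most twice (Sharir and Agarwal (1995)). It is also used for plant location with 2-connected cost matrices, in work of Beresnev and Ageev. The next result holds on any network.

**Proposition 4.2.** *If $g$ is concave, the list problem is solved with a number of operations polynomial in $M$, $r$ and the number $\kappa$ of connected subsets of $V$.*

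*Proof.* For a connected set $C$, a pair $j$ and $0\le k\le r$, define $Q(C,j,k)$ as the largest of the following quantities:

- (a) $\sum_{v\in C}R_v(U_v(j))$;
- (b) $Q(C',j,k')+Q(C'',j,k-k')$, over $0\le k'\le k$ and all partitions of $C$ into two non-empty connected sets;
- (c) $Q(C,i,k-1)-\bar F_i$, over all pairs $i$, when $k\ge1$.

Add a dummy pair $0$ for which (a) is $-\infty$. Every finite value $Q(V,0,k)$ comes from an assignment of the nodes to at most $k$ pairs, each of which has been paid for. It is therefore at most the optimum.

For the converse, number the pairs of an optimal solution so that $q_1\le q_2\le\cdots$, and put

$$T_j=\{v: U_v(j)>U_v(i)\text{ for all } i>j\}.$$

The last of these sets is $V$. The least $j$ with $v\in T_j$ is a best pair for $v$.

Each non-empty $T_j$ is connected. To see this, let $v\in T_j$ and $i>j$, and write $d_i=d(v,y_i)$ and $d_j=d(v,y_j)$. Then $g(d_i)-g(d_j)>q_i-q_j\ge0$, so $d_i>d_j$. If $u$ lies on a shortest path from $v$ to $y_j$ and $t=d(u,v)$, concavity gives

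$$g(d(u,y_i))-g(d(u,y_j))\ge g(d_i-t)-g(d_j-t)\ge g(d_i)-g(d_j).$$

Thus $u\in T_j$, which proves connectedness.

Let $C$ be a component of $T_1\cup\dots\cup T_j$, and let $J_C$ consist of the indices $i\le j$ with $\emptyset\ne T_i\subseteq C$. The claim is that, for every pair $h$, the value $Q(C,h,|J_C|)$ is at least the revenue of $C$ in the optimal solution minus $\sum_{i\in J_C}\bar F_i$.

Use induction on $j$. If $j\notin J_C$, then $C$ was already a component at stage $j-1$. Otherwise, $C$ is partitioned into components from stage $j-1$ and single nodes for which $j$ is best. Open $j$ by (c), and separate these parts by (b). This is possible because a partition of a connected set into at least two connected parts has a part whose removal leaves the rest connected. Apply (a) to the single nodes and the induction hypothesis to the other parts.

Taking $C=V$ shows that $\max_{k\le r}Q(V,0,k)$ is the optimum. □

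Every concave $f$ has a concave logarithm. Moreover, $\kappa\le n^2$ on paths and cycles. On a tree with $\ell$ leaves, $\kappa\le n^\ell$, because a subtree is determined by its own leaves. Hence, for concave $f$ and bounded $\ell$, the binary problem on these networks needs polynomially many operations. With linear cost, the partially binary problem needs a pseudo-polynomial number.

## 5 Trees with prescribed ties

In Sections 5 and 6 and in Proposition 7.1, $f$ is regular and not max-exponential. Then there are rationals $D,\alpha>0$ such that $g$ is twice continuously differentiable near $\alpha$,

$$0<\lambda:=g'(D-)<\lambda^+:=g'(\alpha),$$

and one of the following holds:

- **(A)** $g''<0$ near $D$.
- **(B)** $g$ is convex near $D$, and $g(D+\theta)+g(D-\theta)-2g(D)\ge c\theta^2$ for all small $\theta$.

Here and below, $c$ denotes a positive constant.

Indeed, if $g''\neq0$ somewhere, choose $D$ inside an interval where $g''$ has constant sign. Choose $\alpha$ in that interval, on the side where $g'$ is larger. Otherwise $g$ is piecewise linear and not concave. Let $D$ be a breakpoint where the slope increases, and let $\alpha$ lie just to its right. The left slope is positive by Definition 2.1. In all cases $g$ is twice continuously differentiable on each side of $D$, up to $D$.

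Fix rationals $\nu$ and $\beta>0$ with

$$\lambda<\nu<3\lambda,\qquad \nu+2\beta<\lambda^+.$$

Let $H$ be a cubic graph with vertices $1,\dots,m$, where $m$ is large. Let $H'$ be obtained by replacing each edge $ij$ with a path $x_i,x_{ij},x_{ji},x_j$. Thus $H'$ has $4m$ vertices. Put

$$\sigma=m^{-2},\quad\theta=m^{-5},\quad\gamma=m^{-11},\quad\delta=m^{-13},\quad\xi=m^{-30}.$$

All asymptotic notation refers to $m\to\infty$, with constants independent of $H$.

**Proposition 5.1.** *Given $S$, one can construct in polynomial time a tree with a node $x$ (a site) and a log-level $q_x$ for each vertex of $H'$, and a leaf (a link customer) for each edge of $H'$, such that:*

1. *any two sites are at distance at least $2\sigma$, and $\beta\sigma/2\le\log S-q_x\le(\nu+3\beta/2)\sigma$;*
2. *among the facilities $(x,q_x)$, the two ends of an edge of $H'$ have utility within $\xi$ of the maximum at its link customer, and all the others are at least $\gamma$ below the maximum;*
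3. *every distance from a site to a link customer is $D+O(\sigma)$ or $\alpha+O(\sigma)$.*

*Proof.* First, numbers $s_i=i\theta$, $t_i$ and $\pi_i$, all $O(\sigma^2)$, are chosen so that

$$\pi_i-g(D+s_i+t_i)\ \ge\ \pi_k-g(D+s_k+t_i)+c\theta^2\qquad(k\ne i).\tag{5.1}$$

In case (A), take $t_i=i\theta$ and $\pi_i=\frac12(g(D+2i\theta)-g(D))$. Leaving aside the term $c\theta^2$, the left side of (5.1) exceeds the right by

$$g(D+(i+k)\theta)-\tfrac12g(D+2i\theta)-\tfrac12g(D+2k\theta),$$

which is at least $c\theta^2$.

In case (B), take $t_i=-i\theta$ and $\pi_i=\frac i2(g(D+\theta)-g(D-\theta))$. The excess is now $\chi(k-i)$, where

$$\chi(z)=g(D+z\theta)-g(D)-\tfrac z2\big(g(D+\theta)-g(D-\theta)\big).$$

The function $\chi$ is convex on $[-m,m]$, with $\chi(0)=0$ and $\chi(\pm1)\ge c\theta^2$. This proves (5.1).

Put $q^*=\log S-\beta\sigma$ and build the tree from a center $z_0$ as follows.

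- Join each site $x_i$ to $z_0$ by an edge of length $\sigma+s_i$. Give it log-level $q^*+\pi_i$.
- For each edge $ij$ of $H$, join a hub $z_{ij}=z_{ji}$ to $z_0$. Join the sites $x_{ij}$ and $x_{ji}$ to this hub. These three edges have length $\sigma$, and both sites have log-level $q^*-\nu\sigma$.
- Attach the link customer of $x_{ij}x_{ji}$ to the hub by an edge of length $\alpha$.
- Attach the link customer $v_{ij}$ of $x_ix_{ij}$ to the point of $[z_{ij},x_{ij}]$ at distance $\phi_i$ from the hub, where $\phi_i\in(0,\sigma)$ is chosen below. The length of its edge is such that $d(v_{ij},z_0)=D-\sigma+t_i$.

Properties 1 and 3 are immediate. It remains to prove property 2.

The link customer at a hub is indifferent between the two sites of that hub. Each $x_k$ is worse by $(\lambda^+-\nu)\sigma+O(\sigma^2)$. The sites of the other hubs are worse by $2\lambda^+\sigma+O(\sigma^2)$.

The distances from $v_{ij}$ are:

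| Site | Distance |
|---|---|
| $x_k$ | $D+s_k+t_i$ |
| $x_{ij}$ | $D-\sigma+t_i-2\phi_i$ |
| $x_{ji}$ | $D-\sigma+t_i$ |
| a site of another hub | $D+\sigma+t_i$ |

By (5.1), $x_i$ is better than every other $x_k$ by at least $c\theta^2$. It ties with $x_{ij}$ when

$$g(D+s_i+t_i)-g(D-\sigma+t_i-2\phi_i)=\nu\sigma+\pi_i.$$

The left side is continuous in $\phi_i$ and equals $\lambda(\sigma+2\phi_i)+O(\sigma^2)$ on $[0,\sigma]$. Since $\lambda<\nu<3\lambda$, there is a solution

$$\phi_i=\frac{\nu-\lambda}{2\lambda}\,\sigma+O(\sigma^2)\in(0,\sigma).$$

Every hub site other than $x_{ij}$ is then worse by at least $(\nu-\lambda)\sigma+O(\sigma^2)$.

All these gaps exceed $2\gamma$ for large $m$. Computing the levels and the $\phi_i$ to within a sufficiently small fixed multiple of $\xi$ gives rational data of polynomial size that satisfy property 2. □

Minimum vertex cover and maximum cut are NP-hard on cubic graphs (Alimonti and Kann (2000)). The first is used for binary preferences and the second for partially binary preferences.

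## 6 Binary preferences

The entering firm is free to use any location and level. Additional customers, called *anchors*, will restrict each new facility to one of two choices.

**Proposition 6.1.** *Let $f$ be regular and not max-exponential. Fix rationals $0<I<S$. Let $F$ be twice continuously differentiable near $S$, with $F'(S)>0$, and computable as in Definition 2.1. Then the binary problem is strongly NP-hard on trees.*

*Proof.* Take the tree of Proposition 5.1, with existing facilities $(x,q_x)$ and $r=p=4m$. For each site $x$, add a node $x'$ joined to $x$ by an edge of length $\delta$. Add two leaves, the anchors of $x$, joined to $x'$ by edges of length $\alpha$.

Give every anchor and every link customer the same integer demand, larger than $r(F(S)-F(I))+1$. All other demands are zero. Capturing all demand is shown below to be feasible. Consequently, every $\varepsilon$-optimal solution with $\varepsilon<1$ does so, and only the cost has to be considered.

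By property 1 of Proposition 5.1, the best existing facility for an anchor $u$ of $x$ is at $x$. Thus $\Gamma_u=q_x-g(\alpha+\delta)$. Write $\hat F(q)=F(e^q)$ and

$$\eta=g(\alpha+\delta)-g(\alpha),\qquad B_0=\sum_x\hat F(q_x-\eta),\qquad \Delta=\hat F(\log S)-\hat F(\log S-\eta).$$

Both $\eta$ and $\Delta$ are $\Theta(\delta)$. Also,

$$\hat F(q_x)-\hat F(q_x-\eta)=\Delta(1+O(\sigma)).$$

Let $\tau$ be the size of a minimum vertex cover of $H'$. It will be shown that the infimum cost of capturing all demand is

$$B_0+\Delta(\tau+o(1)).\tag{6.1}$$

*Upper bound.* Take a minimum cover. Open $(x,q_x+2\xi)$ for each site in the cover, and $(x',q_x-\eta+\xi)$ for each other site. Every anchor is captured, and by property 2 so is every link customer. The cost is (6.1), because $m\sigma=o(1)$ and $m\xi=o(\Delta)$.

*Lower bound.* Consider a solution which captures all demand at cost at most $B_0+\Delta(\tau+1)$. A facility at $y$ that captures an anchor $u$ of $x$ satisfies

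$$g(d(u,y))<g(\alpha+\delta)+\log S-q_x<g(\alpha+\delta+\sigma),$$

since $\nu+3\beta/2<\lambda^+$. Anchors of different sites are at least $2(\alpha+\delta+\sigma)$ apart, so no facility captures anchors of two sites. As $r$ equals the number of sites, each site $x$ has exactly one facility $(y_x,\hat q_x)$, and that facility captures both of its anchors.

One of the two anchors is at distance $\alpha+d(y_x,x')$ from $y_x$. Hence

$$\hat q_x>q_x-\eta+g(\alpha+d(y_x,x'))-g(\alpha)\ge q_x-\eta.\tag{6.2}$$

Every facility therefore costs at least its term in $B_0$. The bound on the total cost gives $\hat q_x\le q_x+O(m\delta)$, and then (6.2) gives $d(y_x,x)=O(m\delta)$.

By property 3, the utility of this facility at a link customer exceeds that of $(x,q_x)$ by at most $O(m\delta)=o(\gamma)$. By property 2, the link customer $v$ of an edge of $H'$ must be captured by the facility of one of its ends $x$.

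For this end, $\hat q_x>q_x$. Otherwise, capturing $v$ and an anchor $u$ of $x$ would require

$$d(y_x,v)<d(x,v)\quad\text{and}\quad d(y_x,u)<d(x,u).$$

This is impossible because $x$ lies on the path from $u$ to $v$. Thus $\{x:\hat q_x>q_x\}$ is a vertex cover of $H'$, and the cost is at least $B_0+\Delta\tau(1-O(\sigma))$. This proves (6.1).

An $\varepsilon$-optimal solution with $\varepsilon\le\Delta/4$ now determines $\tau$. Subdividing an edge twice increases the vertex cover number by exactly one (Poljak (1974)). Hence the vertex cover number of $H$, which is $\tau-3m/2$, is also determined. □

The proposition applies, for example, to $f(d)=1+d$ with the cost $F(a)=a+2\sqrt[3]{a}$ and the range $[0.9,9]$ used in the experiments of Suárez-Vega et al. (2004).

## 7 Partially binary preferences

Revenue is now continuous, so customers cannot act as constraints. Instead, the anchors fix the locations and impose a quadratic penalty on changes of level. The link customers reward differences of level between adjacent sites.

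**Proposition 7.1.** *Let $f$ be regular and not max-exponential, and let $F(a)=a$ and $S=1$. With $I$ part of the input, the partially binary problem is strongly NP-hard on trees.*

*Proof.* Take the tree of Proposition 5.1, with existing facilities $(x,q_x)$, $r=p=4m$ and $\log I=-(\nu+2\beta)\sigma$. Write $b_x=e^{q_x}=1+O(\sigma)$.

Attach $m^5$ anchors to each site $x$ by edges of length $\alpha$. Divide among them equally the demand

$$w_x=4b_x-2\delta\deg(x),$$

where the degree is taken in $H'$. Give each link customer demand $4\delta$, and all other nodes demand zero. The demands can be rounded so that every profit changes by $o(\delta^2)$, and this rounding is ignored.

For an anchor $u$ of $x$, one has $\Gamma_u=q_x-g(\alpha)$. Since $\psi(h)=\frac12+\frac h4+O(|h|^3)$,

$$\Phi_x(h):=w_x\psi(h)-b_xe^h=\Phi_x(0)-\frac\delta2\deg(x)\,h-\frac{b_x}2h^2+O(|h|^3).\tag{7.1}$$

Copying the existing facilities earns

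$$W_0=\sum_x\Phi_x(0)+2\delta|E(H')|.$$

An optimal solution $(y_j,\hat q_j)_{j\le r}$ exists by compactness. Its form is determined in three steps.

*Step 1: there is one facility near each site.* Let $j(x)$ maximize $\hat q_j-g(\alpha+d(x,y_j))$, and let $\zeta_x$ be this maximum minus $q_x-g(\alpha)$. An anchor of $x$ yields the share $\psi(\zeta_x)$ unless its edge contains a facility at a point other than $x$. There are at most $r$ such exceptions in the whole tree. They and the link customers have total demand $O(\sigma^2)$. Therefore

$$W\le\sum_xw_x\psi(\zeta_x)-\sum_ja_j+O(\sigma^2).$$

Call $x$ *served* if $d(x,y_{j(x)})<\sigma$. Different served sites have different facilities. Match the remaining facilities arbitrarily to the unserved sites, and let $a$ denote the level of the facility matched to $x$.

If $x$ is served, then $\zeta_x\le h:=\hat q_{j(x)}-q_x$, and $h=O(\sigma)$. Thus

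$$w_x\psi(\zeta_x)-a\le\Phi_x(h)\le\Phi_x(0)+O(\sigma^2).$$

If $x$ is not served, then $\zeta_x\le-q_x-\lambda^+\sigma+O(\sigma^2)$. Also $a\ge I=b_x-(q_x-\log I)+O(\sigma^2)$. Thus

$$w_x\psi(\zeta_x)-a\le\Phi_x(0)-(\lambda^+-\nu-2\beta)\sigma+O(\sigma^2).$$

Since $m\sigma^2=o(\sigma)$, a single unserved site would give $W<W_0$. Every site is therefore served, and $j(\cdot)$ is a bijection.

*Step 2: the facilities are at the sites.* Put $\rho_x=d(x,y_{j(x)})$ and $\rho=\max_x\rho_x$. No facility other than $j(x)$ lies on an anchor edge of $x$, so $j(x)$ is best for every anchor of $x$.

Move each facility to its site. All anchors of $x$ except at most one come closer to it by $\rho_x$, and the exception moves away by $\rho_x$. The revenue from these anchors rises by at least $c\rho_x$. By property 3, the revenue from the link customers falls by at most $O(m\delta\rho)$. Optimality therefore forces $\rho=0$.

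*Step 3: the levels.* Suppose that there is one facility at each site, with log-level $q_x+h_x$. Each anchor uses the facility at its own site, because $g(\alpha+2\sigma)-g(\alpha)>\log(S/I)$. Hence $W$ is $\sum_x\Phi_x(h_x)$ plus the revenue from the link customers.

The latter revenue is Lipschitz in each $h_x$ with constant $O(m\delta)$. On the feasible range,

$$\Phi_x'(h)=-h(1+O(\sigma))+O(\delta).$$

It follows that $h_x=O(m\delta)=o(\gamma)$ at an optimum, since otherwise moving $h_x$ towards zero would increase the profit.

For all $h$ of this size, property 2 shows that the link customer of an edge $xx'$ yields

$$4\delta\,\psi\big(\max\{h_x,h_{x'}\}+O(\xi)\big).$$

Use $\max\{h_x,h_{x'}\}=\frac12(h_x+h_{x'})+\frac12|h_x-h_{x'}|$ together with (7.1). The linear terms cancel, and the errors total $O(m^4\delta^3+m\delta\xi)=o(\delta^2)$. Hence

$$W=W_0+\frac\delta2\sum_{xx'\in E(H')}|h_x-h_{x'}|-\frac12\sum_xb_xh_x^2+o(\delta^2).$$

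For an orientation of $H'$, let $\iota_x$ be the indegree of $x$ minus its outdegree. The first sum is the maximum of $\sum_x\iota_xh_x$ over all orientations. For a fixed orientation, the best choice is $h_x=\delta\iota_x/(2b_x)$, which is feasible and of the required size. The optimal profit is therefore

$$W_0+\frac{\delta^2}{8}\Big(\max\sum_x\iota_x^2+o(1)\Big).\tag{7.2}$$

It remains to evaluate this maximum. The sum would be $21m$ if every vertex were a source or a sink. Each other vertex loses $8$ if it has degree three, and $4$ if it has degree two.

Given a cut of $H$, make the $x_i$ on one side sources and those on the other side sinks. The path replacing a cut edge can be oriented without loss. The path replacing an uncut edge can be oriented with loss $4$.

Conversely, an orientation defines a cut through the signs of the odd numbers $\iota_{x_i}$. On the path of an uncut edge, either an inner vertex has $\iota=0$, or an end edge opposes the majority direction at its endpoint $x_i$. Each $x_i$ has at most one such edge. So the total loss is at least $4$ for each uncut edge.

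If $\operatorname{mc}(H)$ denotes the size of a maximum cut, it follows that

$$\max\sum_x\iota_x^2=21m-4\Big(\frac{3m}{2}-\operatorname{mc}(H)\Big)=15m+4\operatorname{mc}(H).$$

By (7.2), an $\varepsilon$-optimal solution with $\varepsilon=\delta^2/8$ determines $\operatorname{mc}(H)$. □

The preceding results give the classification.

**Theorem 7.1.** *Let $f$ be a fixed regular function common to all nodes, let $F(a)=a$, and let $I$ and $S$ be part of the input. On trees, the following hold.*

1. *If $f$ is max-exponential, an $\varepsilon$-optimal solution of the binary problem is found with a number of operations polynomial in $n$, $p$ and $r$. One of the partially binary problem is found in time polynomial in the input size and in $r$, $1/\varepsilon$, $w(V)$, $l(E)$, $S$ and $1/I$.*
2. *If $f$ is not max-exponential, both problems are strongly NP-hard.*

*Proof.* Part 1 follows from Propositions 3.1, 3.2 and 4.1. In the partially binary case, revenues and costs need only be evaluated within $O(\varepsilon/(n+r))$. Part 2 follows from Propositions 6.1 and 7.1. □

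If the $\lambda_k$, the $\mu_k$ and the given log-levels are rational, equation (3.1) is piecewise linear with rational coefficients. The binary algorithm then also runs in polynomial time in the bit model, with costs evaluated within $O(\varepsilon/r)$.

## 8 Conclusions

For regular decay functions and linear cost, the choice of quality preserves the tractability of the medianoid on trees only when attraction is a maximum of finitely many exponentials, unless P = NP. Concavity of $f$, which gives node optimality under partially binary preferences, places every non-constant regular function on the hard side. It nevertheless gives efficient algorithms on paths, cycles and trees with a bounded number of leaves.

The hardness results carry over to models with node-dependent functions $f_v$, whereas the algorithms were proved for a common function. The reductions create inverse-polynomial gaps and do not exclude constant-factor approximations. The partially binary reduction also uses an interval $[I,S]$ that shrinks as the instance grows. Proportional preferences, under which all facilities attract part of each demand, require different arguments and have not been considered.
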